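\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{On the fundamental matrix of a non--monotone triangular Toeplitz matrix of Abel type\\ with bounded inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study half--infinite triangular Toeplitz matrices whose elements $a_k$ are positive and of order $k^{-\alpha}$, $0<\alpha\le1$, and whose inverse is bounded in $l^2$. Monotonicity is not assumed.
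We prove that the elements $u_k$ of the fundamental matrix are $O(\log k)$ for $\alpha<1/2$, $O((\log\log k)^2)$ for $\alpha=1/2$, $O(1)$ for $1/2<\alpha<1$, and $O(1/\log k)$ for $\alpha=1$.
For every $\alpha$ some matrix of the class attains the corresponding order along a subsequence.
If in addition $k^\alpha a_k$ converges, then $u_k\to0$ for $\alpha>1/2$, while for $\alpha\le1/2$ the same growth remains possible.
This determines how far the decay theorem of Ford, Savostyanov and Zamarashkin extends to such matrices when monotonicity is replaced by Jaffard's hypothesis of a bounded inverse.
\par{\it AMS:} 15A09, 15B05, 30B10, 45E10.
\end{abstract}

\section{Introduction}
Let $a=\{a_k\}_{k=0}^\infty$ be a positive sequence, and let
$$
A=\begin{bmatrix} a_0&&&\\ a_1&a_0&&\\ a_2&a_1&a_0&\\ \cdot&\cdot&\cdot&\cdot\end{bmatrix},
\qquad
B=A^{-1}=\begin{bmatrix} b_0&&&\\ b_1&b_0&&\\ b_2&b_1&b_0&\\ \cdot&\cdot&\cdot&\cdot\end{bmatrix}.
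$$
The sums $u_k=b_0+\ldots+b_k$ form the \emph{fundamental matrix} of $a$. They solve the system
$$
\sum_{j=0}^k a_{k-j}u_j=1,\qquad k\ge0 .
$$
When $a_k$ is of order $k^{-\alpha}$, $0<\alpha<1$, this is a discrete Abel equation with a constant right--hand side. The solution of the continuous equation is a multiple of $t^{\alpha-1}$, so one expects $u_k$ to decay.

The order of $a_k$ alone cannot guarantee this. Changing one element can create a zero of $\sum a_kz^k$ in the unit disc, which causes exponential growth. Three further hypotheses are common:
\begin{enumerate}
\item \emph{monotonicity}, i.e., $a_0\ge a_1\ge a_2\ge\ldots$;
\item \emph{log--convexity}, i.e., $a_k^2\le a_{k-1}a_{k+1}$;
\item \emph{bounded inverse}, i.e., $B$ is a bounded operator in $l^2$.
\end{enumerate}

Under the first hypothesis, Ford, Savostyanov and Zamarashkin~\cite{fsz} showed that $u_k\to0$ whenever $a$ has slow decay, that is, $a_k\to0$ and $\sum a_k=\infty$.
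In this case $a_0u$ is a renewal sequence, and the result is a form of the Erd\H{o}s--Feller--Pollard theorem~\cite{efp}.
If $a_1<a_0$ and $a_k\sim ck^{-\alpha}$ with $1/2<\alpha<1$, then $u_k\sim c'k^{\alpha-1}$ by the theorem of Garsia and Lamperti~\cite{gl}. Caravenna and Doney~\cite{cd} characterised this asymptotic behaviour for $\alpha\le1/2$.
Operator versions such as~\cite{mt} still require the differences $a_{k-1}-a_k$ to be absolutely summable.

Under the second hypothesis $b_k\le0$ for $k\ge1$, by a theorem of Kaluza~\cite{kaluza}. For slow decay and $a_0=1$ this gives $\sum|b_k|=2$, see~\cite{fsz}, so the third hypothesis holds as well.

The third hypothesis is that of Jaffard~\cite{jaffard}, whose theorem transfers the bound $O(k^{-\alpha})$ from $a$ to $b$ when $\alpha>1$. Quantitative versions can be found in~\cite{gk}.
For $\alpha\le1$, the only general estimate of $u$ known to us under this hypothesis is Landau's bound $u_k=O(\log k)$ for partial sums of a bounded analytic function~\cite{landau}. That bound makes no use of the sign or the size of $a_k$.

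In this paper we assume that $a_k$ is of order $k^{-\alpha}$ and that the inverse is bounded. We show that the largest possible order of $|u_k|$ is
\begin{equation}\label{eq:R}
R_\alpha(k)=\begin{cases}
\log k, & 0<\alpha<1/2,\\
(\log\log k)^2, & \alpha=1/2,\\
1, & 1/2<\alpha<1,\\
1/\log k, & \alpha=1.
\end{cases}
\end{equation}
Thus the conclusion $u_k\to0$ can fail for every $\alpha<1$. The elements of our examples differ from those of a log--convex sequence by an arbitrarily small relative error.

Section~\ref{DEF} collects notation and standard tools.
Section~\ref{UP} proves the upper bounds, and shows that $u_k\to0$ if $\alpha>1/2$ and $k^\alpha a_k$ converges.
Section~\ref{AMP} describes the perturbation used in all the examples, which are built in Section~\ref{BIG} for $1/2<\alpha<1$ and in Section~\ref{SMALL} for $\alpha\le1/2$.
Section~\ref{SUM} gives the consequences for the summability results of~\cite{fsz}.

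\section{Preliminaries and definitions}\label{DEF}
\begin{definition}
Let $0<\alpha\le1$. A sequence $a$ belongs to the class $\cA_\alpha$ if $B$ is bounded in $l^2$ and, for some $c_1,c_2>0$,
$$
c_1(1+k)^{-\alpha}\le a_k\le c_2(1+k)^{-\alpha}\qquad\mbox{for}\quad k\ge0 .
$$
\end{definition}
We identify a sequence with its generating function, so that $b=1/a$ and $u=b/(1-z)$.
The matrix $B$ acts in the Hardy space $H^2$ as multiplication by $b$. Hence it is bounded if and only if $|a(z)|\ge m$ in the disc $|z|<1$ for some $m>0$.
For $\alpha<1$ our reference element of $\cA_\alpha$ is
$$
\omega(z)=(1-z)^{\alpha-1},\qquad \omega_k\sim k^{-\alpha}/\Gamma(1-\alpha),\qquad |\omega(z)|\ge1/2 .
$$
Its coefficients are positive, decreasing and log--convex.

Functions on a circle are regarded as functions of the angle $\theta\in[-\pi,\pi]$. We write $\av f=\frac1{2\pi}\int_{-\pi}^\pi f\,d\theta$, and the norms $\|f\|_p$ refer to this mean. The Taylor or Fourier coefficients of $f$ are denoted by $f_k$. They are real if $f(-\theta)=\overline{f(\theta)}$. A \emph{real polynomial} is one with real coefficients. We put
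$$
E(s,r)=\{\theta:\ s\le|\theta|\le r\}.
$$
Positive constants $c,C$ may change from line to line.

For $0<r\le1/2$ let $P_r(\theta)=\sum_{k\in\mathbb Z}(1-r)^{|k|}e^{ik\theta}$ be the Poisson kernel of the point $1-r$. It is comparable to $r/(r^2+\theta^2)$. The next two statements are classical, see, e.g.,~\cite{zygmund}.

\begin{statement}
Let $f$ be analytic near the closed disc and have real coefficients. Then $\av{fP_r}=f(1-r)$ and
\begin{equation}\label{eq:square}
\av{|f|^2P_r}=\sum_{j,k\ge0}f_jf_k(1-r)^{|j-k|}.
\end{equation}
If $f$ has no zeros in the closed disc, then
\begin{equation}\label{eq:jensen}
\av{P_r\log|f|}=\log|f(1-r)| .
\end{equation}
\end{statement}

\begin{statement}[Jackson, Bernstein]
For $n\ge1$ there is an operator $T_n$ of convolution with an even non-negative trigonometric polynomial of degree at most $n$ and mean $1$, such that $\|f-T_nf\|_\infty\le C\Lip(f)/n$ for every Lipschitz function $f$ on the circle.
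A trigonometric polynomial $p$ of degree at most $n$ satisfies $\|p'\|_\infty\le n\|p\|_\infty$.
\end{statement}
Note that $T_n$ increases neither $\|f\|_\infty$ nor any $|f_k|$, and keeps the coefficients real.

\begin{statement}\label{chirp}
Let $f$ be Lipschitz on $\mathbb R$ and vanish outside $[-1,1]$. For $\lambda\ge2$ and real $t$,
$$
\Bigl|\int f(\theta)e^{\pm i\lambda\theta^2+it\theta}\,d\theta\Bigr|\le C\|f\|_\infty\lambda^{-1/2}+C\Lip(f)\,\lambda^{-1}\log\lambda .
$$
\end{statement}
\begin{proof}
Up to a constant, the phase is $\pm\lambda(\theta-\theta_0)^2$. Estimate the integral over $|\theta-\theta_0|\le\lambda^{-1/2}$ trivially, and integrate by parts elsewhere. The boundary terms and the integral of $|f|/(\lambda(\theta-\theta_0)^2)$ give the first term. The integral of $|f'|/(\lambda|\theta-\theta_0|)$ gives the second.
\end{proof}

\section{Upper bounds for elements of the fundamental matrix}\label{UP}
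In this section $a\in\cA_\alpha$, constants may depend on $a$, $N\ge16$ and $\rho=1-1/N$. Inside means and norms, all analytic functions are evaluated at $z=\rho e^{i\theta}$. By Cauchy's formula,
\begin{equation}\label{eq:cauchy}
|u_N|\le4\,\bigl|\av{b\,(1-z)^{-1}e^{-iN\theta}}\bigr| .
\end{equation}
Since $b'=-a'b^2$, Parseval's identity gives
\begin{equation}\label{eq:deriv}
\|b'\|_2\le C\|a'\|_2\le CN^{3/2-\alpha}.
\end{equation}

The function $a$ is large at real points near $1$ and has no zeros. By~\eqref{eq:jensen}, this limits the part of a nearby arc on which it can be small.

\begin{lemma}\label{dips}
Let $1/2\le\alpha<1$ and $1/N\le r\le1/2$. Then
$$
\log(1/r)\,\av{|b|P_r}\le D,\qquad\mbox{where}\quad
D=\begin{cases}C\log\log N,&\alpha=1/2,\\ C,&\alpha>1/2.\end{cases}
$$
If $\alpha>1/2$ and $k^\alpha a_k$ converges, the left--hand side tends to zero as $r\to0$, uniformly in $N\ge1/r$.
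\end{lemma}
\begin{proof}
Put $g=r^{1-\alpha}|a|$. By~\eqref{eq:square}, $\av{|a|^2P_r}\le C\av{|\omega|^2P_r}$. Since $|\omega|^2\le C(|\theta|+1/N)^{2\alpha-2}$, we obtain $\av{g^2P_r}\le C$ for $\alpha>1/2$ and $\av{g^2P_r}\le C\log N$ for $\alpha=1/2$. By concavity,
$$
\av{P_r\log^+g}\le\tfrac12\log\bigl(1+\av{g^2P_r}\bigr)\le D .
$$
We also have $a(\rho(1-r))\ge cr^{\alpha-1}$, so~\eqref{eq:jensen} gives $\av{P_r\log g}\ge-C$. Hence $\av{P_r\log^-g}\le CD$.
It follows that the set where $g<r^{(1-\alpha)/2}$ has $P_r$--measure at most $CD/\log(1/r)$. On this set $|b|\le C$, and elsewhere $|b|\le r^{(1-\alpha)/2}$. This proves the first claim.

For the second claim, rescale $a$ so that $a_k/\omega_k\to1$. For any $\eta>0$ the function $a-\omega$ is the sum of a polynomial and a series with coefficients bounded by $\eta\omega_k$. By~\eqref{eq:square}, $\av{|a-\omega|^2P_r}=o(r^{2\alpha-2})$.
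Since $2-2\alpha<1$,
$$
\av{|\omega|^{-2}P_r}\le\av{(r+|\theta|)^{2-2\alpha}P_r}\le Cr^{2-2\alpha}.
$$
The Cauchy--Schwarz inequality gives $\av{|a/\omega-1|P_r}\to0$. In particular, the value of $a/\omega$ at $\rho(1-r)$ tends to $1$.

Now put $g=|a/\omega|$. Then $\av{P_r\log^+g}\to0$, and $\av{P_r\log^-g}\to0$ by~\eqref{eq:jensen}. The set where $g<r^{(1-\alpha)/2}$ therefore has $P_r$--measure $o(1/\log(1/r))$. Its complement contributes to $\av{|b|P_r}$ at most $r^{-(1-\alpha)/2}\av{|\omega|^{-1}P_r}\le Cr^{(1-\alpha)/2}$.
\end{proof}

\begin{theorem}\label{upper}
If $0<\alpha\le1$ and $a\in\cA_\alpha$, then $u_k=O(R_\alpha(k))$, with $R_\alpha$ given by~\eqref{eq:R}.
If moreover $\alpha>1/2$ and $k^\alpha a_k$ converges, then $u_k\to0$.
\end{theorem}
\begin{proof}
(A) $\alpha<1/2$. Since $b$ is bounded, \eqref{eq:cauchy} gives Landau's bound $|u_N|\le C\log N$.

(B) $\alpha=1/2$. On the circle $|z|=\rho$ we have
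\begin{equation}\label{eq:dyadic}
|1-z|^{-1}\le C\sum_{1\le j\le\log_2N}P_{2^{-j}}(\theta).
\end{equation}
By Lemma~\ref{dips}, $|u_N|\le C\log\log N\sum_{j\le\log_2N}1/j\le C(\log\log N)^2$.

(C) $1/2<\alpha<1$. Put $\tau=(\alpha-1/2)/2$. Take a function $0\le\zeta\le1$ equal to $1$ for $|\theta|\le N^{-\tau}$ and to $0$ for $|\theta|\ge2N^{-\tau}$, with $\Lip(\zeta)\le N^\tau$. Split the integrand in~\eqref{eq:cauchy} using $1=(1-\zeta)+\zeta$.
After one integration by parts, \eqref{eq:deriv} bounds the first part by
$$
CN^{\tau-1}(\|b'\|_2+1)\le CN^{-\tau}.
$$
On the support of $\zeta$, inequality~\eqref{eq:dyadic} holds with the sum restricted to $j\ge\tau\log_2N$. So the second part is at most
$$
C\sum_{\tau\log_2N\le j\le\log_2N}\av{|b|P_{2^{-j}}} .
$$
The sum of $1/j$ over this range is bounded. By Lemma~\ref{dips} the expression is $O(1)$, and it is $o(1)$ if $k^\alpha a_k$ converges.

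(D) $\alpha=1$. Take $r=1/N$. By~\eqref{eq:square},
$$
\av{|a-a(\rho^2)|^2P_r}=\sum_{j,k}a_ja_k\rho^{j+k}\bigl(\rho^{|j-k|}-\rho^{j+k}\bigr)
\le\frac CN\sum_{j,k\ge1}\frac{\rho^{j+k}}{\max(j,k)}\le C,
$$
because the bracket is at most $2\min(j,k)/N$. Since $a(\rho^2)\ge c\log N$, we have $|a|\ge c\log N$ outside a set of $P_r$--measure $C/\log^2N$. Hence both $\av{|b|^2P_r}$ and $\av{|b|^4P_r}$ are at most $C/\log^2N$.

Apply Cauchy's formula to $u'=b/(1-z)^2-a'b^2/(1-z)$. Using $|1-z|^{-2}\le NP_r$ and~\eqref{eq:deriv}, we obtain
$$
N|u_N|\le CN\av{|b|P_r}+C\|a'\|_2\bigl(N\av{|b|^4P_r}\bigr)^{1/2}\le CN/\log N,
$$
which completes the proof.
\end{proof}

\begin{remark}\label{one}
For $\alpha=1$ every $a\in\cA_1$ attains the bound along a subsequence. Indeed, $(1-x)\sum u_kx^k=1/a(x)$ is of order $1/\log\frac1{1-x}$ as $x\to1-$, which excludes $u_k=o(1/\log k)$.
\end{remark}

\section{A perturbation which enlarges the fundamental matrix}\label{AMP}
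From now on we work on the unit circle, and a prime denotes the derivative in $\theta$. We write $u_k[a]$ for the fundamental matrix of $a$.

The proofs above estimate an integral of $|b|/|\theta|$. The next lemma shows that, after a small perturbation, an integral of this kind is also a lower bound. As in Fej\'er's examples of divergent Fourier series, we perturb one distant block of coefficients, and we use the classical device of a quadratic phase to keep these coefficients small~\cite{zygmund}.

\begin{lemma}\label{amp}
Let $a$ be analytic in the disc, with real coefficients and $|a|\ge m>0$. Let $n$ be large, $0<s<r\le1/2$ and $1/s\le\Lambda\le n/\log^4n$. Suppose that on $E(s/2,2r)$ the boundary values of $a$ are continuously differentiable and $|a'|\le\Lambda$.
Then there is a real polynomial $h$, with powers in $[n/2,2n]$, such that
\begin{enumerate}
\item[(a)] $\|h\|_\infty\le m/4$, and $|h|\le C/\log^2n$ outside $E(s/2,2r)$;
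\item[(b)] $|h_k|\le Cr$, and if $\Lambda^3\le n$ then also $|h_k|\le C\sqrt{r/n}\,\log n$;
\item[(c)] $\displaystyle |u_{2n}[a+h]|\ge c\int_{E(s,r)}\frac{d\theta}{|a|^3|\theta|}-\frac C{\log n}$.
\end{enumerate}
The constants and the required size of $n$ depend only on $m$.
\end{lemma}
\begin{proof}
On $[s/2,2r]$ choose a continuously differentiable function $\sigma$ with $|\sigma|=1$ and $\sigma^2b^3/(1-e^{i\theta})>0$. Extend it by $\sigma(-\theta)=\overline{\sigma(\theta)}$. Then $|\sigma'|\le C\Lambda$.
Let $0\le\chi\le1$ be even, equal to $1$ on $E(s,r)$ and supported in $E(s/2,2r)$, with $\Lip(\chi)\le2\Lambda$. Put
$$
\mu=\frac n{\log^2n},\qquad \varphi=\mu\Bigl(|\theta|+\frac{\theta^2}r\Bigr),\qquad
\xi=\chi\sigma\cos\varphi,\qquad p=T_{\lfloor n/3\rfloor}\xi,\qquad h^*=\frac m4z^np .
$$
We shall take for $h$ one of the three real polynomials $0$, $h^*$, $-h^*$.

On the support of $\chi$ we have $\mu\le|\varphi'|\le5\mu$. Therefore $\Lip(\xi)\le C\mu$ and $\|p-\xi\|_\infty\le C/\log^2n$, which gives (a).
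The first bound in (b) follows from $\|\xi\|_1\le Cr$. The second follows from Statement~\ref{chirp} with $\lambda=\mu/r$, applied to $\chi\sigma$ on each half of its support. Indeed, for $\Lambda^3\le n$ the term $\lambda^{-1/2}=\sqrt{r/n}\,\log n$ dominates.

To prove (c), put $N=2n$ and write
$$
\frac1{a+h^*}+\frac1{a-h^*}-\frac2a=2(h^*)^2b^3+2(h^*)^4b^5+\ldots
$$
Only the first term contains powers up to $N$, since $h^*$ has no powers below $2n/3$. Summing the coefficients, we get
\begin{equation}\label{eq:second}
u_N[a+h^*]+u_N[a-h^*]-2u_N[a]=\frac{m^2}8\Bigl\langle p^2b^3\,\frac{1-e^{i(N+1)\theta}}{1-e^{i\theta}}\Bigr\rangle .
\end{equation}
The last fraction has $1$--norm $O(\log n)$, so replacing $p$ by $\xi$ changes the mean by $O(1/\log n)$. The mean then becomes
$$
\av{W\cos^2\varphi\,(1-e^{i(N+1)\theta})},\qquad W=\frac{\chi^2|b|^3}{|1-e^{i\theta}|}\ge0 .
$$
This equals $\av W/2$ plus a fixed linear combination of the terms $\av{We^{i\psi}}$, where $\psi$ is $\pm2\varphi$, $(N+1)\theta$ or $(N+1)\theta\pm2\varphi$.
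On the support of $W$ we have
$$
|\psi'|\ge\mu,\qquad |\psi''|\le4\mu\Lambda,\qquad W\le C/|\theta|,\qquad |W'|\le C\Lambda/|\theta| .
$$
Integration by parts bounds each such term by $C(\Lambda/\mu)\log n\le C/\log n$.
Thus the right--hand side of~\eqref{eq:second} is $m^2\av W/16+O(1/\log n)$, and one of the three choices of $h$ satisfies (c).
\end{proof}

\section{The fundamental matrix in the case $1/2<\alpha<1$}\label{BIG}
Lemma~\ref{dips} allows $|a|$ to stay bounded on a proportion of order $1/j$ of the arc $|\theta|\approx2^{-j}$. We show that this can happen when $a_k/\omega_k$ is close to $1$.
Such a deep drop of the modulus forces a rapid rotation of the argument. We damp its effect by making the modulus decrease like a power nearby, an idea familiar from Carleson's smooth outer functions~\cite{carleson}.

\begin{lemma}\label{outer}
Let $1/2<\alpha<1$, and let $\{\eps_j\}_{j\ge0}$ satisfy
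\begin{equation}\label{eq:eps}
0<\eps_0\le\tfrac1{10},\qquad \tfrac23\eps_j\le\eps_{j+1}\le\eps_j,\qquad j\eps_j\to\infty .
\end{equation}
Put $\eta_j=\eps_j^{1-\alpha}\log(1/\eps_j)$. There is an analytic function $a$ with real coefficients such that, with constants depending only on $\alpha$,
\begin{enumerate}
\item[(a)] $|a|\ge c$ in the disc, and for all large $j$ we have $|a|\le C$ on an interval with centre $\theta=2^{-j}$ and length $c\,\eps_j2^{-j}/j$;
\item[(b)] the boundary values are continuously differentiable for $\theta\ne0$, and for small $\theta$ they satisfy $|a'|\le|\theta|^{\alpha-2}\log(1/|\theta|)$;
\item[(c)] $|a_k/\omega_k-1|\le C\sup_j\eta_j$ for all $k$, and $a_k/\omega_k\to1$ if $\eps_j\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth even function $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For $L\ge10$ put $\ell=\lfloor\log_2L\rfloor$ and
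$$
V_L(x)=(L-3\ell)\chi(2^\ell x)+3\sum_{l=0}^{\ell-1}\chi(2^lx).
$$
Then $0\le V_L\le L$, and $V_L(x)=L$ for $|x|\le1/(2L)$. Counting the terms with $2^l|x|\le1/2$ and using $e^{-3}<2^{-4}$, we find
\begin{equation}\label{eq:damp}
e^{-V_L(x)}\le\min\{1,\ 16(|x|+1/L)^4\}.
\end{equation}

For $j\ge-2$, with $\eps_{-2}=\eps_{-1}=\eps_0$, define
$$
r_j=2^{-j},\qquad t_j=\eps_jr_j,\qquad L_j=(1-\alpha)j\log2,\qquad \Delta_j=[\tfrac34r_j,\tfrac32r_j]\cap(0,\pi].
$$
The intervals $\Delta_j$ cover $(0,\pi]$. Let $v_j(\theta)=V_{L_j}((|\theta|-r_j)/t_j)$ if $L_j\ge10$, and $v_j=0$ otherwise. These functions have disjoint supports, contained in $\pm\Delta_j$, and their sum is in $L^2$.
Let $w_j=v_j+i\tilde v_j$, where $\tilde v_j$ is the conjugate function. Extend $w_j$ analytically to the disc and put
$$
a=\omega\exp\Bigl(-\sum_jw_j\Bigr).
$$
The coefficients of $a$ are real because each $v_j$ is even. On $\Delta_j$ we have $|a|=|\omega|e^{-v_j}$, and $|\omega|$ is comparable to $e^{L_j}$. Since $\log|a|$ is the Poisson integral of its boundary values, (a) follows.

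We now estimate derivatives of order $\nu=0,1,2$. A bump $\beta(\theta)=\chi((\theta-\theta_0)/t)$, $t\le1$, satisfies
$$
|(\beta+i\tilde\beta)^{(\nu)}|\le Ct\,(t+y)^{-1-\nu},
$$
where $y$ is the distance from $\theta$ to $\theta_0$ on the circle. For $y\ge2t$ this follows by differentiating the conjugation kernel $\cot(\theta/2)$. For $y\le2t$ it follows from the oddness of this kernel and the bound $\Lip(\beta^{(\nu)})\le Ct^{-1-\nu}$.
The bumps which form $v_j$ have widths $t\ge t_j/L_j$, and the products of their heights and widths add up to at most $Ct_j$. Hence
\begin{equation}\label{eq:w}
|w_j^{(\nu)}(\theta)|\le Ct_j\,(t_j/L_j+|\theta-r_j|)^{-1-\nu},\qquad 0\le\theta\le\pi .
\end{equation}

Let $\theta\in\Delta_j$. For $l\ne j$ we have $|\theta-r_l|\ge\max(r_j,r_l)/4$. By symmetry $w_l$ vanishes at $\theta=0$, so for $l<j$ the bound on $w_l'$ also gives $|w_l(\theta)|\le C\eps_lr_j/r_l$. Summing with the help of~\eqref{eq:eps}, we get
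$$
\sum_{l\ne j}|w_l^{(\nu)}(\theta)|\le C\eps_jr_j^{-\nu}\le Ct_j\,(t_j+|\theta-r_j|)^{-1-\nu}.
$$
For the remaining factor put $q=|\theta-r_j|/t_j+1/L_j$. By~\eqref{eq:damp} and~\eqref{eq:w},
\begin{align*}
|e^{-w_j}-1|&\le\min(2,C/q),\\
|(e^{-w_j})'|&\le Ct_j^{-1}q^{-2}\min(1,q^4),\\
|(e^{-w_j})''|&\le Ct_j^{-2}(q^{-3}+q^{-4})\min(1,q^4).
\end{align*}
Leibniz' rule now shows that $f=a-\omega$ satisfies
\begin{equation}\label{eq:f}
|f^{(\nu)}(\theta)|\le Cr_j^{\alpha-1}t_j\,(t_j+|\theta-r_j|)^{-1-\nu},\qquad\theta\in\Delta_j,\quad\nu=0,1,2 .
\end{equation}
This bound does not depend on the depth $L_j$. Since $1/\eps_j=o(j)$, it gives (b).

Finally, use an even smooth dyadic partition of unity to split $f$ into pieces $F_j$ supported in $\pm(\Delta_{j-1}\cup\Delta_j\cup\Delta_{j+1})$. By~\eqref{eq:f},
$$
\|F_j\|_1\le C\eta_jt_j^\alpha,\qquad \|F_j''\|_1\le C\eta_jt_j^{\alpha-2}.
$$
As $f\in H^1$, its Taylor and Fourier coefficients coincide. Thus $|f_0|\le C\sup\eta_j$ and
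$$
k^\alpha|f_k|\le C\sum_j\eta_j\min\{(kt_j)^\alpha,(kt_j)^{\alpha-2}\}\qquad\mbox{for}\quad k\ge1 .
$$
Since $t_{j+1}\le t_j/2$, the sum of the minima is bounded uniformly in $k$. Each minimum tends to zero as $k\to\infty$. This proves (c).
\end{proof}

\begin{theorem}\label{big}
Let $1/2<\alpha<1$ and $0<\eps<1$.
\begin{enumerate}
\item[(i)] There is $a\in\cA_\alpha$ with $|a_k/\omega_k-1|\le\eps$ for all $k$ and $\limsup|u_k|>0$.
\item[(ii)] For any positive sequence $\gamma_k\to0$ there is $a\in\cA_\alpha$ with $|a_k/\omega_k-1|\le\eps$ for all $k$ and $a_k/\omega_k\to1$, such that $|u_k|\ge\gamma_k$ for infinitely many $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a^*$ be the function from Lemma~\ref{outer}, with $\eps_0$ so small that $|a^*_k/\omega_k-1|\le\eps/2$. Choose $m$ with $|a^*|\ge2m$. Since $\alpha(2-\alpha)<1$, we can fix
$$
\alpha<\tau_1<\tau_2<1/(2-\alpha).
$$
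Suppose that $a-a^*$ is a real polynomial bounded by $m$ in the disc. For large $n$, Lemma~\ref{outer}(b) allows us to apply Lemma~\ref{amp} to $a$ with $r=n^{-\tau_1}$, $s=n^{-\tau_2}$ and $\Lambda=n/\log^4n$.
We obtain a polynomial $h$ with $|h_k|\le Cn^{-\tau_1}=o(n^{-\alpha})$.

By Lemma~\ref{outer}(a), each $j$ with $\tau_1\log_2n+1\le j\le\tau_2\log_2n-1$ contributes at least $c\eps_j/j$ to the integral in Lemma~\ref{amp}(c). The sum of $1/j$ over this range tends to $\log(\tau_2/\tau_1)>0$. Therefore
\begin{equation}\label{eq:low}
|u_{2n}[a+h]|\ge c\,\eps_{\lfloor\log_2n\rfloor}-C/\log n\ge c'\eps_{\lfloor\log_2n\rfloor}.
\end{equation}

Start from $a^*$ and repeat this step with $n_1<n_2<\ldots$ Choose these numbers so large that the ranges $[n_i/2,2n_i]$ are disjoint, the sets $E(s/2,2r)$ are disjoint, the bounds $C/\log^2n_i$ add up to at most $m/2$, and $|h_k|\le\eps\omega_k/2$ at every step.
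By Lemma~\ref{amp}(a), each partial sum of the perturbations is bounded by $3m/4$, so the process can always be continued.

The functions converge locally uniformly to a function $a$ with $|a|\ge m$ and $|a_k/\omega_k-1|\le\eps$. Hence $a\in\cA_\alpha$. Since $u_k$ depends only on $a_0,\ldots,a_k$, the bound~\eqref{eq:low} holds for the limit at every $n=n_i$.

For (i), take $\eps_j$ constant. For (ii), take $\eps_j\to0$ so slowly that~\eqref{eq:eps} holds and $\eps_j/\sup_{k\ge2^j}\gamma_k\to\infty$.
\end{proof}

\section{The fundamental matrix in the case $\alpha\le1/2$}\label{SMALL}
For $\alpha\le1/2$ the sequence $\omega_k$ is not square summable. Small relative changes of the coefficients can then make $|a|$ much larger than $|\omega|$ on part of an arc. By~\eqref{eq:jensen}, this leaves more room for the set on which $|a|$ is small.

Fix $\beta\in(\alpha,1/2)$ if $\alpha<1/2$, and put $\beta=1/2$ if $\alpha=1/2$.

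\begin{definition}
A function $a$ is \emph{admissible} if $a-\omega$ is a real polynomial and $\inf_{|z|<1}|a(z)|>1/4$.
\end{definition}
If $a-\omega$ is a polynomial, then $a/\omega$ and $1/\omega$ are continuous in the closed disc. By the maximum principle, the lower bound in the definition holds as soon as it holds on the circle and $a$ has no zeros in the disc. In that case $b$ is continuous in the closed disc.

\begin{lemma}\label{many}
Let $0<\alpha\le1/2$ and let $a$ be admissible. There is a sequence of real polynomials $h$, with parameters $d\in\mathbb N$ and $1/d\le s<r$, along which $r\to0$, $\sqrt r\log d\to0$, and
\begin{enumerate}
\item[(a)] the powers of $h$ lie in $[1/r,d]$, and $\max_kk^\beta|h_k|\to0$;
\item[(b)] $a+h$ is admissible, $|a+h|\ge1$ for $0<|\theta|\le2r$, and $\max_{|\theta|\ge2r}|h|\to0$;
\item[(c)] $\displaystyle\int_{E(s,r)}\frac{d\theta}{|a+h|^3|\theta|}\ge cR_\alpha(d)$, where $c$ depends only on $\alpha$ and $\beta$.
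\end{enumerate}
\end{lemma}

\begin{proof}[Proof for $\alpha<1/2$]
Fix a smooth even function of $t$ on the circle which has mean zero, is at least $-1$, and equals $-1$ for $|t|\le1$. It is the real part of $\Phi(e^{it})$, where $\Phi$ is analytic, smooth in the closed disc, has real coefficients, and $\Phi(0)=0$.

Let $r$ be small and $s=r^2$. Take a smooth even cutoff $0\le\chi\le1$, equal to $1$ on $E(s,r)$ and supported in $E(s/2,2r)$, with $|\chi^{(\nu)}|\le Cs^{-\nu}$ for $\nu\le2$. Since $\Phi(0)=0$, we can write
$$
G(\theta,t):=a\cdot\Bigl[\exp\Bigl(\chi\,\Phi(e^{it})\log\frac{|a|}3\Bigr)-1\Bigr]=\sum_{l\ge1}G_l(\theta)e^{ilt},
$$
where $a$ and $\chi$ are evaluated at $\theta$, and $G=0$ outside the support of $\chi$.
For small $r$ we have $3\le|a|\le r^{-3}$ on this support. The derivatives of $G$ of order at most two in each variable are bounded by $r^{-K}$, where $K$ depends only on $\Phi$. Hence $\|G_l\|_{C^2}\le Cr^{-K}l^{-2}$.

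Choose $K'\ge K+3$ with $K'/2-K>\beta(K'+K+1)$, and put
$$
n=\lceil r^{-K'}\rceil,\qquad d=\lceil nr^{-K-1}\rceil,\qquad \psi(\theta)=\theta+\theta|\theta|,\qquad H(\theta)=G(\theta,n\psi(\theta)).
$$
The coefficients $H_k=\sum_l\av{G_le^{i(ln\psi-k\theta)}}$ are real, because $\psi$ is odd. By Statement~\ref{chirp},
\begin{equation}\label{eq:H}
|H_k|\le Cr^{-K}n^{-1/2}=o(d^{-\beta}).
\end{equation}
For $k\le n/2$, the phase $ln\psi-k\theta$ has derivative at least $(ln+|k|)/3$ on the support of $\chi$, and its second derivative is $\pm2ln$. Two integrations by parts give $|H_k|\le Cr^{-K}(n+|k|)^{-2}$. Therefore $\sum_{k\le n/2}|H_k|\le Cr$.

Let $h$ be obtained from $T_dH$ by deleting all terms with $k\le n/2$. Then (a) follows from~\eqref{eq:H}. Since $\Lip(H)\le Cnr^{-K}$, we also have $\|h-H\|_\infty\le Cr$.

The modulus $|a+H|=|a|(|a|/3)^{\chi\re\Phi}$ is at least $3$ for $0<|\theta|\le2r$, and $H=0$ for $|\theta|\ge2r$.
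Moreover, $1+Hb$ is the exponential of a continuous function on the circle, and $|(h-H)b|<|1+Hb|$. Hence $1+hb$ has winding number zero, and $a+h$ has no zeros in the disc. This proves (b).

At the points of $E(s,r)$ where $n\psi(\theta)$ is within distance $1$ of $2\pi\mathbb Z$ we have $|a+H|=3$, so $|a+h|\le4$. Since $1\le\psi'\le2$ there and $ns\to\infty$, these points fill a fixed proportion of every interval $[x,2x]\subset[s,r]$. The integral in (c) is thus at least $c\log(1/r)\ge c'\log d$.
\end{proof}

For $\alpha=1/2$ there is no power of $n$ to spare in~\eqref{eq:H}, and we proceed in many small steps. At each step we add an oscillating term wherever $|a|$ lies between two barriers, and an energy increment shows that the process stops. This scheme is modelled on Aleksandrov's construction of inner functions~\cite{aleksandrov}. The oscillating terms come from the following lemma, which is proved in the Appendix.

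\begin{lemma}\label{flat}
Let $f$ be a trigonometric polynomial of degree at most $n$ with real coefficients $f_k$, and let $S$ be a set with $\sigma=\av{1_S}>0$. There is a real polynomial $Q$ of degree less than $n$ such that
$$
\|Q\|_\infty\le1,\qquad \max_k|(fQ)_k|\le\frac{\|f\|_2}{\sqrt n},\qquad \av{1_S|Q|^2}\ge\frac{c\,\sigma}{\log(2/\sigma)},
$$
where $c$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{many} for $\alpha=1/2$]
Let $J$ be an integer, large in terms of the given function $a$. All constants below are absolute. Put
$$
r=2^{-\sqrt J},\qquad s=2^{-J-1},\qquad d=\lceil\exp(J^{15})\rceil,\qquad \delta=J^{-3},\qquad \eta=2^{-3J}.
$$
For integers $\sqrt J\le j\le J$ put
$$
I_j=E(2^{-j-1},2^{-j}),\qquad L_j=\tfrac j2\log2,\qquad U_j=L_j+\log J,
$$
and let $\av\cdot_j$ be the mean over $I_j$. We treat the sets $I_j$ one after another. During the construction, $a$ denotes the current function, $X=\log|a|$, and $n_0$ is a positive integer exceeding the degree of $a-\omega$. Initially $|X-L_j|\le1/2$ on $I_j$.

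We shall make fewer than $J^{13}$ steps in total, keeping $a$ admissible and
\begin{equation}\label{eq:barrier}
1\le X\le U_j+2\qquad\mbox{on every}\quad I_j .
\end{equation}
Each step will change $a$ by $O(\eta)$ outside the set being treated. These properties imply $\|a-\omega\|_\infty\le2^J$. By Bernstein's inequality, $|a'|\le2^{2J}n_0$ on every $I_j$.

\emph{One step.}
Fix an even cutoff $0\le\zeta\le1$ supported in $I_j$, which equals $1$ except on a proportion $J^{-2}$ of $I_j$ and has $\Lip(\zeta)\le CJ^22^J$. Let
$$
S=\{\theta\in I_j:\ \zeta=1,\ 3\le X\le U_j\}.
$$
If $\av{1_S}_j\le J^{-2}$, the treatment of $I_j$ is finished.
Otherwise let $\kappa$ be equal to $1$ on $[3,U_j]$, zero outside $[2,U_j+1]$, and linear on the two remaining intervals. Put
$$
\chi=\zeta\,\kappa(X),\qquad n=2^{6J}n_0,\qquad f=T_n(a\chi).
$$
We have $\Lip(\chi)\le C2^{2J}n_0$ and $\Lip(a\chi)\le C2^{3J}n_0$. Hence $f=a\chi+O(\eta)$. Also $\|f\|_2\le Ce^{U_j}2^{-j/2}\le CJ$.

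Take $Q$ from Lemma~\ref{flat}, add the polynomial $q=\delta z^{2n}fQ$ to $a$, and use $4n$ as the next value of $n_0$. The powers of $q$ lie in $[n,4n)$, so different steps use different powers. Moreover,
\begin{equation}\label{eq:q}
|q_k|\le CJ^{-2}k^{-1/2},\qquad q=aw+O(\eta),\qquad\mbox{where}\quad w=\delta\chi z^{2n}Q .
\end{equation}
Since $|qb|\le1/2$ on the circle, no zeros appear in the disc. The new value of $X$ is
$$
X^+=X+\re Y+O(\eta),\qquad Y=\log(1+w).
$$
Here $|Y|\le2\delta$, and $Y=0$ unless $\theta\in I_j$ and $2<X<U_j+1$. The errors $O(\eta)$ add up to $o(1)$ in $J^{13}$ steps. So admissibility and~\eqref{eq:barrier} persist for that many steps.

\emph{The number of steps.}
For $l\ge1$ the function $(z^{2n}Q)^l$ is bounded by $1$, and its product with any trigonometric polynomial of degree at most $n$ has mean zero. Hence $|\av{g\,(z^{2n}Q)^l}|\le C\Lip(g)/n$ for Lipschitz $g$.
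The functions $g=\chi^l$ and $g=\chi^lX$ have $\Lip(g)\le ClJ2^{2J}n_0$, and $\av{1_{I_j}}\ge c2^{-J}$. Therefore
$$
|\av{w^l}_j|+|\av{Xw^l}_j|\le Cl\delta^lJ\eta .
$$
Expanding $Y$ and $Y^2$ in powers of $w$, we see that $\av Y_j$, $\av{XY}_j$ and $\av{Y^2}_j$ are $O(\eta)$. Since $2(\re Y)^2=|Y|^2+\re Y^2$, it follows that
\begin{equation}\label{eq:moments}
\av{X^+}_j=\av X_j+O(\eta),\qquad
\av{(X^+)^2}_j=\av{X^2}_j+\tfrac12\av{|Y|^2}_j+O(J\eta).
\end{equation}
On $S$ we have $|Y|\ge\delta|Q|/2$, and $\log(2/\av{1_S})\le CJ$. By Lemma~\ref{flat}, the step increases $\av{X^2}_j$ by at least $c\delta^2J^{-3}=cJ^{-9}$.
By~\eqref{eq:barrier}, $X^2\le J^2$ on $I_j$. So $I_j$ is finished after at most $CJ^{11}$ steps, and the total number of steps is at most $CJ^{12}<J^{13}$.

Let $h$ be the sum of all the polynomials $q$. Its degree is at most $\exp(CJ^{14})\le d$. Properties (a) and (b) follow from~\eqref{eq:barrier} and~\eqref{eq:q}.

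\emph{The set where $|a|$ is small.}
When $I_j$ is finished, let $\phi_j$ be the proportion of $I_j$ on which $X<3$. Then $X>U_j$ on a proportion at least $1-\phi_j-2J^{-2}$. By the first identity in~\eqref{eq:moments},
$$
L_j+1\ge\av X_j\ge(1-\phi_j-2J^{-2})U_j .
$$
As $U_j-L_j=\log J$ and $U_j\le j$, we get $\phi_j\ge c(\log J)/j$. Later steps change $X$ on $I_j$ by $o(1)$. The integral in (c) is therefore at least
$$
c\sum_{\sqrt J\le j\le J}\frac{\log J}j\ge c'\log^2J\ge c''(\log\log d)^2,
$$
as required.
\end{proof}

\begin{theorem}\label{small}
Let $0<\alpha\le1/2$ and $0<\eps<1$. There is $a\in\cA_\alpha$ such that $|a_k/\omega_k-1|\le\eps$ for all $k$, $a_k/\omega_k\to1$, the norm of $B$ in $l^2$ is at most $4$, and
$$
\limsup_{k\to\infty}|u_k|/R_\alpha(k)>0 .
$$
If $\alpha<1/2$, one can also have $a_k-\omega_k=o(k^{-\beta})$ for any prescribed $\beta<1/2$.
\end{theorem}
\begin{proof}
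Let $a$ be admissible, and take $h,s,r,d$ far along the sequence in Lemma~\ref{many}. Since $s\ge1/d$ and $|h_k|\le1$, we have $|(a+h)'|\le Cd^2$ on $E(s/2,2r)$.
Apply Lemma~\ref{amp} to $a+h$ with $m=1/4$, $\Lambda=d^3$ and $n=d^9$. It gives a polynomial $\hat h$ with
$$
|\hat h_k|\le C\sqrt r\,(\log d)\,n^{-1/2}=o(n^{-1/2}),\qquad
|u_{2n}[a+h+\hat h]|\ge cR_\alpha(d)\ge c'R_\alpha(2n),
$$
where $c'$ does not depend on $a$.

The function $a+h+\hat h$ has no zeros in the disc, because $\|\hat h\|_\infty\le1/16$. Its modulus is at least $15/16$ for $0<|\theta|\le2r$, and it differs from $a$ by $o(1)$ on the rest of the circle. Hence it is admissible.

Start from $\omega$ and repeat this stage infinitely often. At stage $i$, take $r$ so small that $1/r$ exceeds the index $2n$ of the previous stage, and that the added coefficients are at most $\min(\eps\omega_k,k^{-\beta}/i)$ in modulus.
The functions converge locally uniformly, and the limit satisfies $|a|\ge1/4$ and the stated coefficient bounds. The value $u_{2n}$ produced at one stage is not changed by later stages.
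\end{proof}

\section{Summability of the inverse and fundamental matrices}\label{SUM}
In~\cite{fsz} the decay rate $\upsilon$ of $u$ is the reciprocal of $\inf\{p:u\in l^p\}$. It is proved there, without monotonicity, that $\upsilon\le1-\alpha$, and equality is observed numerically for $a_k=(1+k)^{-\alpha}$.
Our examples show that exact asymptotics of $a_k$ and a bounded inverse do not imply any positive lower bound for $\upsilon$.

\begin{corollary}
For each $0<\alpha<1$ there is $a\in\cA_\alpha$ with $a_k/\omega_k\to1$ whose fundamental matrix lies in no $l^p$, $p<\infty$.
\end{corollary}
\begin{proof}
For $\alpha\le1/2$ this follows from Theorem~\ref{small}. For $\alpha>1/2$ use Theorem~\ref{big}(ii) with $\gamma_k=1/\log(k+2)$.
By~\eqref{eq:deriv}, $\sum_{N\le k\le2N}b_k^2\le CN^{1-2\alpha}$. Hence
$$
|u_{N+l}-u_N|\le CN^{(1-2\alpha)/4}\qquad\mbox{for}\quad 0\le l\le N^{\alpha-1/2}.
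$$
For large $N$ with $|u_N|\ge\gamma_N$ we get $\sum_k|u_k|^p\ge N^{\alpha-1/2}(\gamma_N/2)^p$, and this tends to infinity.
\end{proof}

The fast decay of the inverse in the log--convex case can also be destroyed by a small relative perturbation which keeps the inverse bounded in $l^2$.

\begin{corollary}
For each $0<\alpha<1$ and $\eps>0$ there is $a\in\cA_\alpha$ with $|a_k/\omega_k-1|\le\eps$ for all $k$ and $\sum|b_k|=\infty$.
\end{corollary}
\begin{proof}
If $\sum|b_k|<\infty$, then $\lim u_k=\lim_{x\to1-}1/a(x)=0$. This fails for the sequences of Theorems~\ref{big}(i) and~\ref{small}.
\end{proof}

\section{Conclusion}
Theorems~\ref{upper}--\ref{small} and Remark~\ref{one} give the exact worst--case order~\eqref{eq:R} of the fundamental matrix when the elements are positive of order $k^{-\alpha}$, $0<\alpha\le1$, and the inverse is bounded in $l^2$.
In this class the conclusion $u_k\to0$ of~\cite{fsz} is guaranteed only for $\alpha=1$. If $k^\alpha a_k$ is also assumed to converge, it is guaranteed exactly for $\alpha>1/2$, and for $1/2<\alpha<1$ no rate of decay can be given.

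For the discrete Abel equation with $\alpha\le1/2$, this means that positive, asymptotically exact weights and stability in $l^2$ still allow a constant right--hand side to produce an unbounded solution.

\appendix
\section{Polynomials with small coefficients}
We prove Lemma~\ref{flat} by Gluskin's Gaussian method~\cite{gluskin}. Spencer~\cite{spencer} gave a closely related combinatorial argument. We use the following inequality.

\begin{lemma}[\v{S}id\'ak~\cite{sidak}]
If $\xi_1,\ldots,\xi_M$ are jointly Gaussian with mean zero, then for $K>0$
$$
\Pr\bigl(\max_l|\xi_l|\le K\bigr)\ge\prod_{l=1}^M\Pr(|\xi_l|\le K).
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{flat}]
We may assume $f\ne0$. Let $Q_0=n^{-1/2}\sum_{k<n}g_kz^k$, where $g_k$ are independent real standard Gaussian variables.
Consider the real and imaginary parts of $Q_0$ at $8n$ equally spaced points of the circle, together with the $3n$ coefficients of $\sqrt n\,fQ_0/\|f\|_2$. These are $19n$ centred Gaussian variables of variance at most $1$.

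Define $K$ by $38e^{-K^2/2}=\sigma/5$. By \v{S}id\'ak's inequality, all these variables are at most $K$ in modulus with probability at least
$$
(1-e^{-K^2/2})^{19n}\ge\exp(-38ne^{-K^2/2})=e^{-n\sigma/5}.
$$

The quadratic form $Z=\av{1_S|Q_0|^2}$ in the variables $g_k$ has eigenvalues $\lambda_l\in[0,1/n]$ with sum $\sigma$. Since $\log(1+2x)\ge x$ on $[0,1]$,
$$
\Pr(Z\le\sigma/4)\le e^{n\sigma/4}\,\mathbb E\,e^{-nZ}=e^{n\sigma/4}\prod_l(1+2n\lambda_l)^{-1/2}\le e^{-n\sigma/4}.
$$
This is smaller than $e^{-n\sigma/5}$, so some realisation satisfies all $19n$ bounds and has $Z>\sigma/4$.

For this realisation, Bernstein's inequality gives $\|Q_0\|_\infty\le\sqrt2K+\frac\pi8\|Q_0\|_\infty$, so $\|Q_0\|_\infty\le3K$. Since $1\le K^2\le C\log(2/\sigma)$, the polynomial $Q=Q_0/(3K)$ has the required properties.
\end{proof}

\end{document}
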